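# On the Price of Minimal Supervision for Training Any Multi-class Classifier from Only Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

*Empirical risk minimization* (ERM) can train any binary classifier from two sets of *unlabeled* (U) data with known class priors, and any $K$-class classifier from $K$ such sets. We study what is lost with $m<K$ sets, measured by the worst-case ratio of the learned classifier's error to the best error in the model. We characterize the optimal ratio exactly for all class priors. For the best priors and $m\ge2$, it lies between $K^{1/(m-1)}/12$ and $9K^{1/(m-1)}$. ERM cannot attain this order: whatever the priors and the corrected loss, its ratio is $\Omega(K^{2/(m-1)})$. More generally, we prove that the optimal exponent for $r$ successive rounds of ERM is $\frac{2^r}{(2^r-1)(m-1)}$. For fixed $m$, $\Theta(\log\log K)$ rounds are necessary and sufficient to come within a constant of the best possible learner.

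## 1 Introduction

ERM needs a risk that can be estimated from the training data. In weakly-supervised learning, this is usually arranged by *risk rewrite*, which expresses the risk through the observable distributions. Lu et al. (2019) took this approach to learning from only U data with known class priors. They proved that the binary risk cannot be rewritten from one U set, whereas two sets with different priors give an unbiased estimator and a consistent ERM method.

For $K$ classes, the same approach uses at least $K$ sets (Tang et al., 2022). Each set must come from a population with its own known class priors, so a thousand classes call for a thousand populations. With fewer sets the risk cannot be rewritten. This failure says little about how well one can still learn, or whether ERM remains the right method.

We therefore ask a quantitative version of the question of minimal supervision. If the best classifier in a model has error $R^*$, for which *factors* $\rho$ can $m$ sets of U data guarantee error $\rho R^*+o(1)$? Write $\kappa=K^{1/(m-1)}$. There are three parts to the answer.

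- For given priors, the optimal factor is determined exactly by a family of cyclic inequalities (Theorem 2 in Sec. 3).
- No priors and no learner achieve a factor below $\kappa/12$. Rewriting risk *differences* achieves $9\kappa$ for suitable priors (Theorems 3 and 6 in Sec. 3).
- The best factor of ERM has order $\kappa^2$. With $r$ rounds of ERM, it has order $\kappa^{2^r/(2^r-1)}$ (Theorems 8 and 9 in Sec. 4).

Thus two sets are the minimum for a finite factor for every $K$, and about $\log_2K$ sets give a constant factor. Table 1 shows the resulting orders.

| U sets | ERM | 2 rounds | 3 rounds | any learner |
|---|---|---|---|---|
| $1$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| $2$ | $K^2$ | $K^{4/3}$ | $K^{8/7}$ | $K$ |
| $3$ | $K$ | $K^{2/3}$ | $K^{4/7}$ | $K^{1/2}$ |
| $m$ | $\kappa^2$ | $\kappa^{4/3}$ | $\kappa^{8/7}$ | $\kappa$ |

*Table 1: Optimal factors for the best class priors, up to absolute constants.*

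As an illustration, take two sets whose class priors respectively increase and decrease linearly in the class index. The best factor of ERM, over all losses, is exactly $(K-1)^2$. Our pairwise method has factor at most $4K-5$ on the same data (see Appendix B).

## 2 Problem setting and related work

Let $X$ be the input and $Y\in[K]=\{1,\dots,K\}$ the label, where $K\ge2$. The class-conditional distributions $p_1,\dots,p_K$ are unknown and arbitrary. The test priors $\pi_y=\Pr(Y=y)$ are known and positive.

**Data generation process.** For each $j\in[m]$, we observe $x_{j1},\dots,x_{jn}$ drawn from
$$q_j=\sum_{y=1}^K\theta_{jy}\,p_y,$$
with all draws independent. The priors $\theta_{jy}$ are known, and every class has a positive prior in some set. We call
$$a_y=(\theta_{1y},\dots,\theta_{my})/\pi_y$$
the *signature* of class $y$. Let $A$ be the $m\times K$ matrix with columns $a_y$.

For a bounded function $w$ with values in $\mathbb R^m$, define
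$$\mathbb U[w]=\sum_j\mathbb E_{q_j}[w_j]=\mathbb E\langle w(X),a_Y\rangle,\qquad \widehat{\mathbb U}[w]=\frac1n\sum_{j,i}w_j(x_{ji}).\tag{1}$$
The second quantity is an unbiased estimator of the first. Suppose $N$ such functions satisfy $|w_j|\le\Lambda_j$, and let $\Lambda^2=\sum_j\Lambda_j^2$. By Hoeffding's inequality, with probability at least $1-\delta$ they all satisfy
$$|\widehat{\mathbb U}[w]-\mathbb U[w]|\le\Lambda\sqrt{2\ln(2N/\delta)/n}.\tag{2}$$

**Performance measures.** A *model* $\mathcal G$ is any finite set of classifiers with values in $[K]$. Let $R(g)=\Pr(g(X)\ne Y)$, let $g^*$ minimize $R$ over $\mathcal G$, and put $R^*=R(g^*)$. A *learner* receives the priors, the model and the U data, and returns $\hat g\in\mathcal G$, possibly at random.

**Definition 1.** Fix the priors. A learner has *factor* $\rho\ge1$ if, for every model, all class-conditional distributions and every $\epsilon>0$,
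$$\Pr\{R(\hat g)>\rho R^*+\epsilon\}\to0\quad\text{as }n\to\infty.$$
The infimum of the achievable factors is denoted by $\rho^*(A)$.

Factor one means consistency. A finite factor means that the error is small whenever the model fits well. Whenever $m\ge2$, we write
$$d=m-1,\qquad\kappa=K^{1/d},\qquad\gamma_r=\frac{2^r}{2^r-1}.$$

**Related work.** Quadrianto et al. (2009) use as many sets as classes to estimate mean operators. Tang et al. (2022) extend the risk rewrite of Lu et al. (2019) to prior matrices of rank $K$. The same rank condition appears in Zhang et al. (2022) and Bonnet-Guerrini et al. (2026). Its counterpart for weak labels is reconstructibility (van Rooyen & Williamson, 2018).

The closest work without this condition is that of Wang et al. (2020). They show that ERM can learn through a non-invertible transition when $R^*=0$, even with three labels and a binary signal. That two sets can suffice in this realizable case is essentially their observation. Zhang & Scott (2025) bound the excess risk of low-dimensional label embeddings in terms of their coherence. Neither paper determines the optimal factor when $R^*>0$ or separates ERM from other learners. We know of no earlier result that does.

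Several of our tools come from elsewhere. The factor resembles instance optimality in compressed sensing (Cohen et al., 2009), and Theorem 3 uses a packing argument familiar from that field (Do Ba et al., 2010). Optimal factors and selection by pairwise comparisons have been studied in density estimation (Devroye & Lugosi, 2001; Bousquet et al., 2019). Theorem 2 adapts the potential that Rockafellar (1966) constructs from cyclic monotonicity. Theorem 8 uses polytope approximation (Dudley, 1974; Bronshtein & Ivanov, 1975) and the parametrization of Minty (1962). Theorem 9 combines localization (cf. Awasthi et al., 2017) with a schedule like that of batched bandits (Perchet et al., 2016).

## 3 Learning from $m$ sets of U data by any method

This section places no restriction on how the learner uses its data. All theorems are proved in Appendix A.

### 3.1 The optimal factor

For a vector $v\in\mathbb R_+^K$ of class masses, let $L(k,v)=\sum_{y\ne k}v_y$ be the mass misclassified by the prediction $k$. The U data reveal $v$ only through $Av$.

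**Theorem 2.** *A learner with factor $\rho\ge1$ exists if and only if*
$$\sum_{i=1}^NL(k_{i+1},v_i)\le\rho\sum_{i=1}^NL(k_i,v_i)\tag{3}$$
*for all $N$, all labels $k_1,\dots,k_N$ with $k_{N+1}=k_1$, and all $v_1,\dots,v_N\in\mathbb R_+^K$ with $Av_1=\dots=Av_N$.*

So $\rho^*(A)$ is the least $\rho\ge1$ satisfying (3), and it is attained when finite.

### 3.2 Impossibility of a small factor

**Theorem 3.** *Let $m\ge2$. For all training and test priors, every learner has factor at least $\kappa/12$. This remains true if the learner may return a classifier outside $\mathcal G$.*

Among $K$ signatures in $\mathbb R^m$, two must point in nearly the same direction. A small admixture of other classes then makes these two classes indistinguishable.

### 3.3 Possibility of pairwise risk rewrite

The learner behind Theorem 2 may need a very large sample. A relaxed form of risk rewrite gives a nearly optimal learner with the usual estimation error.

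**Definition 4.** Risk differences are *$\rho$-rewritable* if there are vectors $w_{kl}=-w_{lk}\in\mathbb R^m$ such that
$$\langle w_{kl},a_y\rangle\ge\mathbf 1[k\ne y]-\rho\,\mathbf 1[l\ne y]\qquad\text{for all }k,l,y.$$

For $k\ne l$, this says that
$$\langle w_{kl},a_k\rangle\in[-\rho,-1],\qquad\langle w_{kl},a_l\rangle\in[1,\rho],\qquad|\langle w_{kl},a_y\rangle|\le\rho-1\quad(y\ne k,l).\tag{4}$$
Given such vectors, we select
$$\hat g\in\operatorname*{arg\,min}_{g\in\mathcal G}\ \max_{h\in\mathcal G}\ \widehat{\mathbb U}[w_{g(\cdot)h(\cdot)}].\tag{5}$$

**Theorem 5.** *If some learner has factor $\rho$, then risk differences are $\rho$-rewritable. Conversely, if they are $\rho$-rewritable, then with probability at least $1-\delta$ the classifier (5) satisfies*
$$R(\hat g)\le(2\rho-1)R^*+2\Lambda\sqrt{2\ln(2|\mathcal G|^2/\delta)/n},$$
*where $\Lambda^2=\sum_j\max_{k,l}(w_{kl})_j^2$.*

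Hence a linear program determines $\rho^*(A)-1$ to within a factor of two.

To match Theorem 3, choose $z_1,\dots,z_K$ in the Euclidean unit ball of $\mathbb R^d$, at pairwise distances at least $1/\kappa$. A greedy choice works, because fewer than $K$ balls of radius $1/\kappa$ cannot cover the unit ball. Set
$$\theta_{jy}=\frac{\pi_y(2+z_{yj})}{Z_j}\quad(j\le d),\qquad\theta_{my}=\pi_y,\tag{6}$$
where $Z_j=\sum_y\pi_y(2+z_{yj})\in[1,3]$. All these priors are within a factor of three of the test priors.

Under (6), every affine function of $z_y$ has the form $\langle w,a_y\rangle$. In particular, we can choose antisymmetric $w_{kl}$ with
$$\langle w_{kl},a_y\rangle=\frac{|z_y-z_k|^2-|z_y-z_l|^2}{|z_k-z_l|^2}\qquad(k\ne l).\tag{7}$$

**Theorem 6.** *For all $K,m\ge2$ and all test priors, the training priors (6) and the learner given by (5) and (7) achieve factor $1+8\kappa\le9\kappa$.*

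**Special cases.** Theorem 5 and (4) also describe the extreme regimes.

- *Finite factors.* We have $\rho^*(A)<\infty$ exactly when no two signatures are parallel. This rules out $m=1$ for every learner.
- *Consistency.* We have $\rho^*(A)=1$ exactly when $A$ has rank $K$. Indeed, (4) with $\rho=1$ says that the row space of $A$ contains all differences $e_l-e_k$ of standard basis vectors. It also contains a vector with positive sum. For $K=m=2$, (5) becomes the method of Lu et al. (2019) with the zero-one loss.
- *Factors near one.* By the lemma of Johnson & Lindenstrauss (1984), dimension $d=O(\epsilon^{-2}\ln K)$ admits $K$ points whose squared distances agree within a factor $1+\epsilon/2$, for $0<\epsilon<1$. Scaling them into the unit ball and using (6) and (7) gives factor $1+\epsilon$.

## 4 Learning from $m$ sets of U data by ERM

The objective in (5) involves two classifiers at once. We now ask whether ordinary ERM, applied once or repeatedly, can do as well.

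### 4.1 ERM in rounds

**Definition 7.** An *$r$-round ERM method* consists of functions $w_i:[K]^i\to\mathbb R^m$ for $i=1,\dots,r$. They may depend on the priors, but not on the model or the data. A *run* is any sequence
$$g_i\in\operatorname*{arg\,min}_{g\in\mathcal G}\ \mathbb U\big[w_i(g_1(\cdot),\dots,g_{i-1}(\cdot),g(\cdot))\big],\qquad i=1,\dots,r.\tag{8}$$
The method has factor $\rho\ge1$ if $R(g_r)\le\rho R^*$ for every run, every model and all class-conditional distributions.

An *empirical run* uses $\widehat{\mathbb U}$ in place of $\mathbb U$. Since $\mathcal G$ is finite, every empirical run is a run with probability tending to one. A factor in this sense is therefore also a factor in the sense of Definition 1.

For $r=1$, the definition allows an arbitrary loss on each U set. This includes backward and forward correction (Patrini et al., 2017). Our lower bound also applies to real-valued scores with surrogate losses, since a model may use just one score vector for each predicted class.

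### 4.2 Impossibility of the optimal factor in few rounds

**Theorem 8.** *There is an absolute constant $c\in(0,1)$ such that, for all $K,m\ge2$, all priors and all $r\ge1$, every $r$-round ERM method has factor at least*
$$c^{2^r}\kappa^{\gamma_r}.$$
*This remains true if the output is $x\mapsto\psi(g_1(x),\dots,g_r(x))$, even when $\psi$ is chosen with knowledge of the distributions.*

For $r=1$, the bound is $c^2K^{2/(m-1)}$. The last sentence of the theorem shows that neither voting nor validation among the $r$ classifiers removes the gap.

The square comes from curvature. A concave Lipschitz function of $d$ variables can be approximated within $\epsilon$ by about $\epsilon^{-d/2}$ affine pieces. A single loss can therefore separate only about that many classes with relative margin $\epsilon$.

### 4.3 A matching method and its error bound

Use the priors (6). For $v$ in the unit ball of $\mathbb R^d$, let
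$$w(v)=\Big(-2Z_1v_1,\ \dots,\ -2Z_dv_d,\ |v|^2+4\sum\nolimits_jv_j\Big).$$
Then $\langle w(v),a_y\rangle=|v-z_y|^2-|z_y|^2$. Least-squares regression onto $z_Y$ can thus be carried out from U data.

Each round solves this regression with predictions clipped to a ball around the previous prediction. Put $F=(3\kappa)^{\gamma_r}$ and
$$t_i=3\min\{1,\ 2^{r-i}F^{\,2^{-i}-1}\},\qquad i=0,\dots,r.$$
Let $v_i(l,k)$ be the Euclidean projection of $z_k$ onto the ball with center $z_l$ and radius $2t_{i-1}$. Starting from $\hat g_0\equiv1$, compute
$$\hat g_i\in\operatorname*{arg\,min}_{g\in\mathcal G}\ \widehat{\mathbb U}\big[w\big(v_i(\hat g_{i-1}(\cdot),g(\cdot))\big)\big].\tag{9}$$

**Theorem 9.** *The method (9) has factor $192\kappa^{\gamma_r}$. With probability at least $1-\delta$,*
$$R(\hat g_r)\le192\,\kappa^{\gamma_r}R^*+23\,r\kappa^2\sqrt{\frac{m\ln(2r|\mathcal G|^2/\delta)}{n}}.$$

Taking $r=\lceil\log_2(1+\log_2\kappa)\rceil$ gives factor $384\kappa$. Conversely, by Theorem 8, factor $C'\kappa$ with $C'\ge1$ requires $4^r\ln(C'/c)\ge\ln\kappa$. As $\kappa\to\infty$, the number of rounds needed for the optimal order is therefore $\Theta(\log\log\kappa)$.

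## 5 Conclusions

We determined how the error must grow when there are fewer U sets than classes. With $m\ge2$ sets, the best factor is $\Theta(K^{1/(m-1)})$, and rewriting risk differences attains this order. A single ERM, which is optimal for two classes, can attain only the square of this order. Repeated ERM closes the gap, with an exponent that we identified for every number of rounds.

These are worst-case results, and the guarantees are informative when $\rho R^*$ is small. Theorem 8 concerns losses fixed in advance, and we have not optimized the dependence of its constant on $r$.

## A Proofs

All lower bounds use the following *realization* of weights $v_x\in\mathbb R_+^K$ on a finite set of points. Choose $\lambda>0$ with $\lambda\sum_xv_x\le\pi$ coordinatewise, and set $\Pr(X=x,Y=y)=\lambda(v_x)_y$. Put the remaining mass of each class $y$ on its own new point, where every classifier in the model predicts $y$. The test priors are then $\pi$, and
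$$R(g)=\lambda\sum_xL(g(x),v_x)\quad(g\in\mathcal G),\qquad(q_j(x))_j=\lambda Av_x.$$
Permuting weights that have the same image under $A$ leaves the law of the U data unchanged.

### A.1 Proof of Theorem 2

*Necessity.* Suppose (3) fails for some $k_i$ and $v_i$, with indices taken modulo $N$. Use the points $s\in\mathbb Z_N$ and the classifiers $g_i(s)=k_{s+i}$. In instance $i$, give point $s$ the weight $v_{s+i}$.

All $N$ instances produce the same law of the data. Since (3) fails, there is $\epsilon>0$ such that, in instance $i$,
$$R(g_{i+1})>\rho R(g_i)+\epsilon\ge\rho R^*+\epsilon.$$
Factor $\rho$ would force $\Pr(\hat g=g_{i+1})\to0$ for every $i$. This is impossible, because these probabilities sum to at least one.

*Sufficiency.* For $z$ in the closed cone $A\mathbb R_+^K$, define
$$W_z(k,l)=\max\{L(k,v)-\rho L(l,v):v\ge0,\ Av=z\}.$$
The feasible set is compact because the signatures are nonnegative and nonzero. By linear programming duality, $W_z(k,l)$ is a minimum of finitely many linear functions of $z$ on the cone. In particular, it is continuous there.

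Regard $W_z(k,l)$ as the weight of an edge from $k$ to $l$. By (3), no closed walk has positive weight. Let $\Phi_z(k)$ be the largest weight of a walk starting at $k$, allowing the empty walk. The maximum is attained on a simple path, so $\Phi_z(k)$ is finite and continuous in $z$. Prepending an edge gives
$$\Phi_z(k)\ge W_z(k,l)+\Phi_z(l).$$

Partition the input space into finitely many cells $Q$ on which every $g\in\mathcal G$ is constant. Let $v_Q=(\Pr(X\in Q,Y=y))_y$ and $z_Q=Av_Q=(q_j(Q))_j$. With $\Psi(g)=\sum_Q\Phi_{z_Q}(g(Q))$, we obtain
$$R(g)-\rho R^*\le\sum_QW_{z_Q}(g(Q),g^*(Q))\le\Psi(g)-\Psi(g^*).$$

Estimate each $z_Q$ by its empirical frequencies, projected onto the cone, and minimize the resulting estimate of $\Psi$. By continuity, this estimate converges to $\Psi$ in probability, uniformly over the finite model. The learner therefore has factor $\rho$. ∎

### A.2 Proof of Theorem 3

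On the span $V$ of the signatures, define the norm
$$\|u\|=\min\{\|b\|_1:Ab=u\}.\tag{10}$$
Then $0<\|a_y\|\le1$. Let $u_y=a_y/\|a_y\|$, and choose $k\ne l$ minimizing $s=\|u_k-u_l\|\le2$. Write $u_k-u_l=A(b^+-b^-)$, where $b^\pm\ge0$ and $\|b^+\|_1+\|b^-\|_1=s$. The weights
$$v=e_k/\|a_k\|+b^-,\qquad v'=e_l/\|a_l\|+b^+$$
satisfy $Av=Av'$.

Consider two instances on two points, with weights $(v,v')$ and $(v',v)$. Let the model consist of the classifiers $(k,l)$ and $(l,k)$. The data have the same law in both instances, and $R^*\le\lambda s$ in each.

Every prediction $k'$ satisfies $L(k',v)+L(k',v')\ge1$. Hence every classifier, in the model or not, has risk at least $\lambda$ in one of the instances. A learner with factor $\rho$ must therefore satisfy $\rho s\ge1$. In particular, no finite factor exists if $s=0$.

If $s>0$, the open balls of radius $s/2$ around the $u_y$ are disjoint. They lie between the spheres of radii $1-s/2$ and $1+s/2$. Comparing volumes in dimension $m'=\dim V\le m$ gives
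$$K\le(2/s+1)^{m'}-(2/s-1)^{m'}\le2m(2/s+1)^{m-1}\le(12\rho)^{m-1}.$$
The last step uses $2m\le4^{m-1}$ and $2/s+1\le3\rho$. ∎

### A.3 Proofs of Theorems 5 and 6

Let $\ell_k=(\mathbf 1[k\ne y])_y$. For each $k<l$, Definition 4 asks for a solution of
$$\ell_k-\rho\ell_l\le A^\top w\le\rho\ell_k-\ell_l.$$
By Farkas' lemma, a solution exists if and only if all $v,v'\ge0$ with $Av=Av'$ satisfy
$$L(k,v)-\rho L(l,v)\le\rho L(k,v')-L(l,v').$$
This is (3) with $N=2$. Setting $w_{lk}=-w_{kl}$ and $w_{kk}=0$, we obtain the first claim of Theorem 5 from Theorem 2.

For the second claim, put $D(g,h)=\mathbb U[w_{g(\cdot)h(\cdot)}]$. By (1) and antisymmetry,
$$R(g)-\rho R(h)\le D(g,h)\le\rho R(g)-R(h).$$
Let $\xi$ be the bound in (2) for $N=|\mathcal G|^2$. On the event that it holds,
$$R(\hat g)-\rho R^*\le\max_hD(\hat g,h)\le\max_hD(g^*,h)+2\xi\le(\rho-1)R^*+2\xi.$$
This proves Theorem 5.

The expression (7) equals $-1$ at $y=k$ and $1$ at $y=l$. Its absolute value is always at most
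$$\frac{|z_y-z_k|+|z_y-z_l|}{|z_k-z_l|}\le4\kappa.$$
Thus (4) holds with $\rho=1+4\kappa$, and Theorem 6 follows from Theorem 5. ∎

### A.4 Proof of Theorem 8

We use Milman's theorem on $M$-ellipsoids (see Pisier, 1989, Chapter 7) to keep the constants independent of $m$. It gives an absolute constant $C_1\ge1$ with the following property. Every normed space of dimension $d'$, with unit ball $B$, has an inner product, with Euclidean unit ball $B_2$, such that:

- each of $B$ and its polar $B^\circ$ is covered by at most $C_1^{d'}$ translates of $B_2$;
- $B_2$ is covered by at most $C_1^{d'}$ translates of $B$.

Put $C=17C_1^3$.

**Lemma 10.** *Consider finitely many points, of diameter at most $t$, in a normed affine space of dimension at most $d$. Let $\{\varphi_k\}$ be finitely many affine 1-Lipschitz functions, and let $0<\eta\le1$. The points can be partitioned into at most $(C/\eta)^d$ parts such that each part has diameter at most $\eta t$, and on each part a single $\varphi_k$ satisfies $\varphi_k\le\min_l\varphi_l+\eta^2t$.*

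*Proof.* Dimension zero is trivial. Otherwise, translate and rescale so that $t=1$ and the points lie in $B$. Use the inner product above, with Euclidean norm $|\cdot|$.

For each point $z$, choose a function $\varphi_z$ of the family that is minimal at $z$, and let $\nu_z\in B^\circ$ be its gradient. For two points $z,z'$,
$$G:=\langle\nu_{z'}-\nu_z,z-z'\rangle=[\varphi_{z'}(z)-\varphi_z(z)]+[\varphi_z(z')-\varphi_{z'}(z')].$$
Both brackets are nonnegative, and
$$|(z-\nu_z)-(z'-\nu_{z'})|^2\ge|z-z'|^2+2G.\tag{11}$$

The vectors $z-\nu_z$ lie in $B+B^\circ$, which is covered by at most $C_1^{2d}$ translates of $2B_2$. It is therefore covered by at most $C_1^{2d}(17/\eta)^d$ Euclidean balls of radius $\eta/4$. Group the points according to a ball containing $z-\nu_z$.

Within a group, (11) gives $|z-z'|\le\eta/2$ and $G\le\eta^2/8$. So the function $\varphi_{z'}$ of any one member is within $\eta^2$ of the minimum throughout the group. Finally, each group is covered by at most $C_1^d$ translates of $(\eta/2)B$. Splitting it accordingly gives parts of diameter at most $\eta$ in the original norm. ∎

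Now fix an $r$-round method with factor $\rho$. We will prove
$$\rho\ge2^{-2^{r+1}-3}\Big(\frac{\kappa}{50C^r}\Big)^{\gamma_r}.\tag{12}$$
Since $\gamma_r\le2$, this implies the theorem. It is trivial if $\kappa<50C^r$, so assume otherwise and put
$$\epsilon=4(50C^r/\kappa)^{\gamma_r}\le4.$$

**Step 1: passing to an affine space.** Use the norm (10) and the unit vectors $u_y$ from Sec. A.2. A maximal subset of these vectors with distances greater than $1/2$ has at most $5^m$ elements. Hence there is a set $S$ of labels, with
$$|S|\ge K/5^m\ge2K/50^d,$$
whose vectors $u_y$ lie within $1/2$ of a unit vector $u$.

Choose a linear functional $f$ of norm one with $f(u)=1$. For $y\in S$, let $b_y=a_y/f(a_y)$. Since $f(u_y)\ge1/2$, we have
$$0<f(a_y)\le1,\qquad\|b_y\|\le2.$$
The points $b_y$ have diameter at most $4$ and lie in the affine space $\{f=1\}\subset V$, of dimension at most $d$.

For each $y\in S$, create a *clean point* $x_y$ with label $y$ and weight $1/|S|$. A classifier $g^\circ$ will predict correctly on all clean points.

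**Step 2: constructing the other classifiers.** We prepare one classifier for every sequence of earlier choices that the method might make. Treating classifiers as distinct names for now, let $\mathcal H_0=\emptyset$ and define, for $i\le r$,
$$\Sigma_i=\mathcal H_1\times\dots\times\mathcal H_{i-1},\qquad\mathcal H_i=\mathcal H_{i-1}\cup\{g_\sigma:\sigma\in\Sigma_i\}.$$
Here $\Sigma_1$ contains only the empty sequence. Write $N_i=|\Sigma_i|$. Since $|\mathcal H_{i-1}|\le N_i$, we have $N_{i+1}\le2N_i^2$, and therefore
$$(2N_i)^2\le2^{2^i}.\tag{13}$$
The model will be $\mathcal G=\mathcal H_r\cup\{g^\circ\}$.

Let $s_0=4$ and $s_i=\sqrt{\epsilon s_{i-1}}$, so that $\epsilon\le s_i\le s_{i-1}$. Starting from $\mathcal P_0=\{S\}$, we construct successively finer partitions $\mathcal P_i$ of $S$. Within each part of $\mathcal P_i$, the $b_y$ will have diameter at most $s_i$, and each member of $\mathcal H_i$ will be constant on the clean points.

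Suppose this has been done for $i-1$. For $\sigma\in\Sigma_i$, let $\sigma(x)$ be its tuple of predictions at $x$, and define
$$M_\sigma(x,k,y)=\langle w_i(\sigma(x),k),a_y\rangle,$$
$$\Omega_\sigma=\max\{M_\sigma(x,l,y)-M_\sigma(x,k,y):x\text{ clean},\ k,l,y\in[K]\}.\tag{14}$$

On a part $P\in\mathcal P_{i-1}$, the tuple $\sigma(x_y)$ has a constant value $\sigma(P)$. Define
$$\varphi_{\sigma,k}(b)=\frac{\langle w_i(\sigma(P),k)-w_i(\sigma(P),1),\,b\rangle}{\Omega_\sigma},$$
taking it to be zero if $\Omega_\sigma=0$. This linear function has absolute value at most one on every signature. It is therefore 1-Lipschitz for the norm (10).

Apply Lemma 10 to $(b_y)_{y\in P}$ with $t=s_{i-1}$ and $\eta=s_i/s_{i-1}$, so that $\eta^2t=\epsilon$. Use the family of averages
$$\frac1{N_i}\sum_{\sigma\in\Sigma_i}\varphi_{\sigma,k_\sigma},\qquad(k_\sigma)_\sigma\in[K]^{\Sigma_i}.$$
Each resulting part comes with one tuple $(k_\sigma)_\sigma$. Let $g_\sigma$ predict $k_\sigma$ on its clean points. Doing this for all $P$ defines $\mathcal P_i$.

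The minimum of this family is the average of the separate minima. Hence each $\varphi_{\sigma,k_\sigma}$ exceeds $\min_k\varphi_{\sigma,k}$ by at most $N_i\epsilon$ on its part. Multiplying by $f(a_y)\Omega_\sigma\le\Omega_\sigma$ gives
$$M_\sigma(x_y,g_\sigma(x_y),y)\le\min_kM_\sigma(x_y,k,y)+N_i\epsilon\,\Omega_\sigma\qquad(y\in S).\tag{15}$$
This also holds when $\Omega_\sigma=0$. After $r$ refinements,
$$|\mathcal P_r|\le(C^rs_0/s_r)^d=\big(C^r(4/\epsilon)^{1/\gamma_r}\big)^d=K/50^d\le|S|/2.\tag{16}$$

**Step 3: adding points of small weight.** For each $i\le r$ and $\sigma\in\Sigma_i$, take $(x,k,l,y)$ attaining (14). Add an *extra point* $x'_\sigma$ with label $y$ and weight $\mu_i$. Define the predictions there as follows:

- each member of $\mathcal H_{i-1}$ repeats its prediction at the clean point $x$;
- $g_\sigma$ predicts $k$;
- all other members of $\mathcal G$ predict $l$.

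Define the weights backwards by $T_{r+1}=0$ and
$$\mu_i=2(N_i\epsilon+T_{i+1}),\qquad T_i=N_i\mu_i+T_{i+1}.$$
Thus $T_i$ is the total weight of the extra points of rounds $i,\dots,r$. By (13),
$$T_i+\epsilon\le3N_i^2(T_{i+1}+\epsilon)\le2^{2^i}(T_{i+1}+\epsilon).$$
Realize all the weights with a common scale $\lambda$. Since $g^\circ$ can err only on extra points,
$$R^*\le\lambda T_1\le\lambda\,2^{2^{r+1}}\epsilon.\tag{17}$$

**Step 4: following a run.** Suppose the first $i-1$ rounds return $\sigma\in\Sigma_i$. Let $J$ be the objective (8) of round $i$, divided by $\lambda$. For $g\in\mathcal G\setminus\mathcal H_i$, the contributions to $J(g)-J(g_\sigma)$ are as follows.

- The clean points contribute at least $-N_i\epsilon\,\Omega_\sigma$, by (15).
- The point $x'_\sigma$ contributes exactly $\mu_i\Omega_\sigma$.
- The other extra points of rounds at most $i$ contribute zero, since $g$ and $g_\sigma$ agree there. So do the points added by the realization.
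- At an extra point of a later round, the predictions of $\sigma$ equal those at a clean point. By (14), these points contribute at least $-T_{i+1}\Omega_\sigma$ in total.

Consequently,
$$J(g)-J(g_\sigma)\ge(\mu_i-N_i\epsilon-T_{i+1})\Omega_\sigma=\mu_i\Omega_\sigma/2\ge0.$$
Some minimizer therefore belongs to $\mathcal H_i$, and all do if $\Omega_\sigma>0$. By induction, there is a run with $g_i\in\mathcal H_i$ for every $i$.

Any function of this run's predictions is constant on the clean points of each part of $\mathcal P_r$. It is thus correct on at most one clean point per part. By (16), its risk is at least $\lambda/2$. Comparing with (17) and substituting $\epsilon$ proves (12). ∎

### A.5 Proof of Theorem 9

The radii satisfy $3=t_0\ge t_1\ge\dots\ge t_r=1/\kappa$. Each $v_i(l,k)$ lies on the segment between $z_l$ and $z_k$, and hence in the unit ball.

The first $d$ coordinates of $w(v)$ are bounded by $6$, and the last by $5\sqrt d$. Apply (2) to all rounds, all previous classifiers and all current classifiers. With probability at least $1-\delta$, every objective in (9) is within
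$$\xi=\sqrt{122\,d\ln(2r|\mathcal G|^2/\delta)/n}$$
of its counterpart under $\mathbb U$.

Up to a term independent of $g$, that counterpart is $\mathbb E[\Gamma_i(\hat g_{i-1}(X),g(X),Y)]$, where
$$\Gamma_i(l,k,y)=|v_i(l,k)-z_y|^2-|v_i(l,y)-z_y|^2.$$
This function has three properties.

1. It is nonnegative, because $v_i(l,y)$ is the point of the clipping ball nearest to $z_y$.
2. It is at most $16t_{i-1}\mathbf 1[k\ne y]$. Indeed, the two projections are within $4t_{i-1}$ of each other, and each is within $2$ of $z_y$.
3. It is at least $t_i^2$ if $|z_l-z_y|<t_{i-1}$ and $|z_k-z_y|\ge t_i$. In that case $v_i(l,y)=z_y$. The point $v_i(l,k)$ is either $z_k$ or a boundary point of the ball, and every boundary point is farther than $t_{i-1}\ge t_i$ from $z_y$.

Let $E_i$ be the event that $|z_{\hat g_i(X)}-z_Y|\ge t_i$ for a test example. Comparing $\hat g_i$ with $g^*$ gives
$$t_i^2\Pr(E_i\setminus E_{i-1})\le16t_{i-1}R^*+2\xi.$$

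If $t_i=3$, then $E_i$ is empty; in particular, $E_0$ is empty. If $t_i<3$, the definition of the radii gives
$$t_{i-1}/t_i^2\le\tfrac23\,2^{i-r}F.$$
Finally, $E_r$ is exactly the event $\hat g_r(X)\ne Y$. Summing over the rounds with $t_i<3$ yields
$$R(\hat g_r)\le\tfrac{64}{3}FR^*+2r\kappa^2\xi\le192\,\kappa^{\gamma_r}R^*+2r\kappa^2\xi.$$
This proves the error bound. The same argument with $\xi=0$ gives the factor in Definition 7. ∎

## B Supplementary information on the example in Section 1

Let $\pi$ be uniform, $\theta_{1y}\propto y$ and $\theta_{2y}\propto K+1-y$. The functions $y\mapsto\langle w,a_y\rangle$ are then exactly the affine functions of $y$.

For pairwise rewrite, take $\langle w_{kl},a_y\rangle=(2y-k-l)/(l-k)$. Its absolute value is at most $2K-3$, so (4) holds with $\rho=2K-2$. Theorem 5 gives factor $4K-5$.

For one-round ERM, write $M(k,y)=\langle w_1(k),a_y\rangle$. Let $\alpha$ and $\beta$ be the minimum and maximum of $M(k,y)-M(y,y)$ over $k\ne y$. If $\alpha\le0$, an imperfect classifier can tie with or beat a perfect one, so there is no finite factor.

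If $\alpha>0$, the least factor of the method is $\beta/\alpha$. It is no larger because the objective, after subtracting a constant, lies between $\alpha R(g)$ and $\beta R(g)$. It is no smaller because an error of cost $\alpha$ on weight $\beta$ ties with an error of cost $\beta$ on weight $\alpha$.

The affine function $M(k+1,\cdot)-M(k,\cdot)$ is at least $\alpha$ at $k$ and at most $-\alpha$ at $k+1$. Its value at $1$ is therefore at least $(2k-1)\alpha$. Summing over $k<K$ gives
$$\beta\ge M(K,1)-M(1,1)\ge(K-1)^2\alpha.$$
The loss $M(k,y)=k^2-2ky$ attains equality, so the best ERM factor is exactly $(K-1)^2$.
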